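# Logarithmic Counterfactual Supervision for Out-of-Distribution Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data from one environment cannot separate invariant features from spurious features that predict the label equally well. The CSIB algorithm of Deng and Jia resolves this ambiguity by asking for labels of counterfactual inputs. Its guarantee requires one of three causal mechanisms and exact entropy minimization, and its label count can grow linearly in the dimension $d$. In this paper, we show that the ambiguity is only logarithmic in $d$, whatever the mechanism. First, under a denoising condition, the set of all linear classifiers that separate the training distribution has Gaussian width $O(\sqrt{\log d})$. The condition covers log-concave classes and many discrete ones. Second, $\Theta(\tau^2\gamma^{-2}\varepsilon^{-1}\log d)$ counterfactual labels are necessary and sufficient, in high dimension, for excess error $\varepsilon$ in every test environment with shift $\tau$ and margin $\gamma$. No sparsity, independence or support overlap is assumed. Third, under a Poincaré inequality and for fixed parameters, this label count is attained with time and samples polynomial in $d$. A logarithmic bound also holds for non-linear labeling functions.

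## 1 Introduction

If every training cow stands on grass and every camel on sand, then shape, background and many combinations of the two classify the training data perfectly. These classifiers behave very differently once the background changes, and more data of the same kind do not help [4].

Invariant risk minimization (IRM) [2] and its information bottleneck variant [3] remove the ambiguity by comparing environments or by preferring low entropy. Deng and Jia [1] showed that both principles can fail. They proposed the counterfactual supervision-based information bottleneck (CSIB), in which an annotator labels inputs constructed by the learner. Their conclusion lists three remaining difficulties: the need for supervision, effective entropy minimization, and non-linearity. Behind these lies a basic question. *How much supervision is missing from a single environment when nothing is known about how the spurious features arise?* Generic algorithms for halfspaces use at least order $d$ labels. We show that order $\log d$ is the right answer.

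**Contributions.** We first bound the Gaussian width of the set of classifiers compatible with one environment (Theorem 1). The proof extends a Gaussian comparison of Bizeul and Klartag [5] beyond log-concave laws. We then give matching lower and upper bounds on the number of counterfactual labels (Theorems 2 and 3). Next, we attain the optimal number in polynomial time, without entropy minimization (Theorem 4). Finally, we treat arbitrary labeling functions of a few bounded invariant features (Theorem 5).

Section 2 formulates the problem, and Section 3 studies its assumptions and learnability. Section 4 presents failures and lower bounds, and Section 5 gives the algorithms. Sections 6 and 7 discuss related works and limitations. The appendix contains the proofs.

## 2 OOD generalization: model and background

### 2.1 Formulation

We use the structural equation model of [1, 3].

**Assumption 1 (Linear classification SEM).**
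$$Y\leftarrow \mathbf 1(w^*_{inv}\cdot Z_{inv})\oplus N,\quad N\sim\mathrm{Bernoulli}(q),\ q<\tfrac12,\qquad X\leftarrow S(Z_{inv},Z_{spu}).$$
Here $Z_{inv}\in\mathbb R^m$, $Z_{spu}\in\mathbb R^o$, $d=m+o\ge2$, and $S$ is an invertible matrix. The function $\mathbf 1(a)$ indicates $a\ge0$.

An environment may be any joint law that preserves $S$ and $\mathbb P(Y\mid Z_{inv})$. In particular, $Z_{spu}$ may depend on $Z_{inv}$ and $Y$ in any way. Define $w^*\in\mathbb R^d$ by $w^*\cdot X=w^*_{inv}\cdot Z_{inv}$. The classifier $\mathbf 1(w^*\cdot x)$ has 0-1 risk $R^e=q$ in every environment $e$.

The learner sees one training environment. As in [1], it may also choose inputs $x\in\mathbb R^d$ and obtain their *counterfactual labels* $\mathbf 1(w^*\cdot x)$. It knows the numerical parameters in the assumptions below.

Throughout, $G$ is a standard Gaussian vector independent of everything else, and $C,c$ denote positive universal constants.

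### 2.2 Background on CSIB

CSIB extracts an accurate linear feature of least entropy. It moves a training example far in both directions along this feature and asks for the two labels. If they agree, it deletes the feature and repeats. Otherwise it returns the feature. Its analysis allows $o+1$ rounds.

## 3 OOD generalization: conditions for learnability

### 3.1 Conditions on the training environment

Let $X_0$ and $X_1$ be independent training inputs conditioned on $Y=0$ and $Y=1$. Put
$$\Sigma=\tfrac12\,\mathbb E\big[X_0X_0^\top+X_1X_1^\top\big],\qquad V=\frac{X_0-X_1}{\sqrt2}.$$
We assume that $\Sigma$ is finite and positive definite. Write $\|w\|_\Sigma^2=w^\top\Sigma w$, and scale $w^*$ so that $\|w^*\|_\Sigma=1$.

**Assumption 2 (Bounded class overlap).** For some $B\ge0$, the vector $w^*$ belongs to
$$T_B=\{w:\ \|w\|_\Sigma=1,\ \ w\cdot V\le B\text{ almost surely}\}.$$

When $q=0$, this holds automatically with $B=0$, and $T_0$ contains every normalized classifier that separates the training distribution. When $q>0$, it follows from the boundedness of the invariant features assumed in [1, 3].

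**Assumption 3 (Limited denoising).** For some $\sigma\ge1$,
$$\mathbb E\,\mathrm{Cov}\big(V\mid V+\sigma\Sigma^{1/2}G\big)\succeq\tfrac12\mathrm{Cov}(V).$$

In words, once noise of relative size $\sigma$ is added, no denoiser explains more than half the variance of any linear feature. Our running-time bounds need a stronger condition.

**Assumption 4 (Smoothed Poincaré inequality).** There are $\kappa\ge1$ and an independent centered Gaussian vector $G_0$, possibly zero, such that $W=V+G_0$ satisfies
$$\mathrm{Var}\,f(W)\le\kappa\,\mathbb E\|\nabla f(W)\|_\Sigma^2\quad\text{for all locally Lipschitz }f.$$

Assumption 4 implies Assumption 3 with $\sigma^2=5\kappa$ (Lemma 1). By tensorization, it holds in the following cases.

- Both classes are log-concave, with any dependence among the coordinates. Then $\kappa=O(1)$ by the Kannan–Lovász–Simonovits theorem [6].
- Each class is an affine image of independent, centered, isotropic blocks of norm at most $\rho$. Then $\kappa=O(\rho^2)$ by [7]. The blocks may be discrete or multimodal.

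### 3.2 Conditions on the OOD environments

Some restriction on the test environments is unavoidable [3].

**Assumption 5 (Shift and margin).** $\mathcal E_{ood}$ consists of all environments with
$$\mathbb E[X^eX^{e\top}]\preceq\tau^2\Sigma\qquad\text{and}\qquad|w^*\cdot X^e|\ge\gamma\ \text{ almost surely}.$$

Correlations may reverse, and both kinds of features may leave their training supports.

**Definition 1.** A learner *succeeds* if, with probability at least $0.9$, its output $f$ satisfies $\sup_{e\in\mathcal E_{ood}}R^e(f)\le q+\varepsilon$.

We take $0<\gamma\le\tau/2$ and $0<\varepsilon\le1/2$, and write
$$\Lambda=\frac{\tau^2}{\gamma^2\varepsilon}.$$

### 3.3 The ambiguity left by one environment

The Gaussian width of a set $T$ is $\omega(T)=\mathbb E\sup_{w\in T}w\cdot\Sigma^{1/2}G$. The set of all normalized classifiers has width about $\sqrt d$.

**Theorem 1 (Logarithmic ambiguity).** *Under Assumption 3, every nonempty $T\subseteq\{w:\|w\|_\Sigma\le1\}$ satisfies*
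$$\omega(T)\le C\sigma^2\sqrt{\log d}\ \Big(1+\mathbb E\sup_{w\in T}(w\cdot V)_+\Big).$$
*In particular, $\omega(T_B)\le C\sigma^2(1+B)\sqrt{\log d}$.*

By Sudakov's inequality, every separator of the training distribution is therefore within distance $t$ of a list of $d^{O(\sigma^4/t^2)}$ classifiers. For bounded $\sigma$, the separators obey the same width bound as the unit $\ell_1$ ball, although no basis is distinguished.

## 4 Failures of CSIB and of limited supervision

In this section $q=0$, $\xi=2Y-1$ is a uniform sign, and $X=(\xi,E)$ with $E$ independent of $\xi$. In each example $\Sigma=I$.

### 4.1 Failure of CSIB

**Example 1.** Let $E$ be a uniform sign, $Z_{inv}=2\xi+E$ and $Z_{spu}=\xi$. Thus $X=(Z_{spu},Z_{inv}-2Z_{spu})$.

The accurate feature of least entropy is $x_1$. Moving $x_1$ changes the sign of $z_{inv}=2x_1+x_2$, so CSIB accepts this spurious feature. Its error is $1$ in the environment where $Z_{spu}=-\xi$. That environment satisfies Assumption 5 with $\tau^2=18$ and $\gamma^2=1/5$.

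The example meets the stated hypotheses of [1, Theorem 3]. The proof there takes $S$ to be orthogonal, so this restriction cannot be dropped.

### 4.2 Failure of every learner with few labels

**Example 2.** $E$ is uniform on $\{\pm1\}^{d-1}$. Assumption 4 holds with $\kappa=O(1)$.

**Example 3.** $E$ is uniform on the points $\pm\sqrt{d-1}\,e_j$ of $\mathbb R^{d-1}$.

**Theorem 2 (Lower bounds).** *Let $\Lambda\ge80$. Consider an adaptive randomized learner that knows the training law and succeeds for every model with $q=0$ generating that law.*

*(a) In Example 2 with $d\ge\Lambda^2$, it needs at least $\frac{\Lambda}{640}\log_2d-1$ counterfactual labels.*

*(b) In Example 3, it needs at least $(d-1)/8-1$ counterfactual labels.*

### 4.3 Explaining the failures

Any two separators at distance at least $4/\sqrt\Lambda$ are incompatible in some test environment. The annotator must therefore supply enough bits to distinguish them. In Example 3, each input is a spike that remains visible under heavy noise, and there are exponentially many well-spaced separators. Hence Assumption 3 cannot be omitted.

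## 5 Localized counterfactual supervision

### 5.1 The optimal number of labels

Algorithm 1 works in whitened coordinates and halves its uncertainty in each round. The small universal constant $c_0$ is fixed in Lemma 3.

> **Algorithm 1: Localized counterfactual supervision**
>
> **Input:** a set $T$ of unit vectors, a bound $\omega\ge1$ on $\mathbb E\sup_{\theta\in T}\theta\cdot G$, and an accuracy $\alpha\in(0,1)$.
>
> 1. Choose any $u\in T$ and set $t=2$.
> 2. Take a maximal $c_0t$-separated subset $\mathcal N$ of $\{\theta\in T:|\theta-u|\le2t\}$.
> 3. Set $Q=I$ if $t\ge1/4$, and $Q=I-(1-t)uu^\top$ otherwise.
> 4. Ask for the labels of $\lceil C\omega^2/t^2\rceil$ independent copies of $QG$.
> 5. Replace $u$ by a member of $\mathcal N$ with the fewest mistakes, and halve $t$.
> 6. If $t>\alpha$, go to Step 2. Otherwise return $\mathbf 1(u\cdot x)$.

**Theorem 3 (Guarantee).** *Suppose Assumptions 1, 2, 3 and 5 hold and the training law is known, as in [1]. Then Algorithm 1, with $T=T_B$ and $\alpha=(3\Lambda)^{-1/2}$, succeeds using at most*
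$$C\sigma^4(1+B)^2\,\Lambda\log d$$
*counterfactual labels.*

**Remark.** For bounded $\sigma$ and $B$, this matches Theorem 2(a) simultaneously in $d,\tau,\gamma$ and $\varepsilon$. Each query can also be posed as a large intervention on one training example $x$, as in CSIB. Indeed, almost surely $x+MQG$ has the label of $QG$ for all large $M$.

### 5.2 Finite samples and polynomial time

The set $T_B$ depends on the exact support of the training law. Algorithm 2 replaces it by a list computed from finitely many moments.

Let $\Gamma_j$ be the $j$th cumulant tensor of $V$ minus that of $G$. For a tensor $A$ of order $j$, let $A(r)$ be its contraction with $r$ in the first slot. We regard $A(r)$ as a scalar if $j=1$ and as a $d\times d^{j-2}$ matrix otherwise. Its operator norm is written $\|A(r)\|$. The parameters $k,\delta,J$ and the sample sizes are set in Appendix A.5.

> **Algorithm 2: Learning from samples**
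>
> 1. Whiten the inputs using an empirical estimate of $\Sigma$.
> 2. From fresh samples compute estimates $\hat\Gamma_1,\dots,\hat\Gamma_k$. Put $\|r\|_*=\max_j\|\hat\Gamma_j(r)\|$ and $\mathcal K=\{v:v\cdot r\le\|r\|_*/\delta\text{ for all }r\}$.
> 3. Draw standard Gaussian vectors $g_1,\dots,g_J$. For $y\in\{\pm1\}^J$, define $\theta(y)$ as the Euclidean projection of $\sqrt{\pi/2}\,J^{-1}\sum_iy_ig_i$ onto $\mathcal K$.
> 4. **Version (a).** Ask for the labels of the $g_i$, encode them as signs $y$, and return $\mathbf 1(\theta(y)\cdot x)$.
> 5. **Version (b).** Instead compute $\theta(y)$ for every $y$. Draw fresh copies $V_i$ of $V$, and project each $\theta(y)$ onto $\{\theta:|\theta|\le1,\ \theta\cdot V_i\le2B+1\ \forall i\}$. Discard vectors of norm below $1/2$, normalize the rest, and run Algorithm 1 on them.

**Theorem 4 (Polynomial time).** *Suppose Assumptions 1, 2, 4 and 5 hold and the learner can sample from each class. There are $k$, polynomial in $(\kappa,1+B,\Lambda)$, and $C_1=C_1(\kappa,B,\Lambda)$ with the following properties.*

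*(a) Version (a) succeeds with $C_1\log d$ non-adaptive labels and $C_1d^{O(k)}$ samples and arithmetic operations.*

*(b) Version (b) succeeds with $C\kappa^2(1+B)^2\Lambda\log d$ labels and $d^{C_1}$ samples and arithmetic operations.*

### 5.3 Non-linear labeling functions

Now let $Y\leftarrow f^*(Z_{inv})\oplus N$ for an arbitrary measurable $f^*:\mathbb R^m\to\{0,1\}$. Write $Z_{inv}=\Phi X$, with coordinates chosen so that $\Phi\Sigma\Phi^\top=I_m$. In Assumption 5, margin $\gamma$ now means that $f^*$ is almost surely constant on the open ball of radius $\gamma$ around $Z^e_{inv}$.

**Theorem 5 (Non-linear labels).** *Suppose the training law is known, satisfies Assumption 3, and has $|Z_{inv}|\le B$ almost surely. Then $C_2\log d$ non-adaptive counterfactual labels suffice for success, where $C_2$ depends only on $m,\sigma,B,\tau,\gamma,\varepsilon$.*

## 6 Related works

### 6.1 Theory

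**Based on environments.** Under structured latent models, logarithmically many environments [8], or constantly many [9], identify invariant features. We use one environment and count labels instead.

**Based on supervision.** The guarantee of Bai et al. [10] uses invariant pairs whose differences span the unstable subspace. It therefore needs at least as many pairs as that subspace has dimensions. Kostin et al. [11] use target labels to select from a given finite collection of candidate models. Theorem 1 shows that a collection of polynomial size exists for the whole class of linear separators. Klivans et al. [12] use membership queries to learn halfspaces efficiently under distribution shift, with abstention and without distributional assumptions. In our model, Theorem 2(b) rules out a distribution-free bound sublinear in $d$.

**Based on convex geometry.** The closest result to Theorem 1 is due to Bizeul and Klartag [5, Theorem 1.5]. For isotropic log-concave $V$ and any gauge, they prove $\mathbb E\|G\|\le C\psi_d\sqrt{\log d}\,\mathbb E\|V\|$, where $\psi_d$ is the Kannan–Lovász–Simonovits constant. Together with [6], this gives the log-concave case of Theorem 1.

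We borrow their use of the posterior covariance under Gaussian noise. Their proof keeps this matrix well conditioned with high probability, using log-concavity. Ours needs only a lower bound on its mean, because we average independent copies. Lemma 1 is a strong data processing inequality of the kind studied in [13].

### 6.2 Methods

**Based on active learning.** The localization in Algorithm 1 follows [14], and the counting argument in Theorem 2 is classical [15]. Label bounds polylogarithmic in $d$ are known for halfspaces that are sparse in a given basis [16]. The projection estimator in Algorithm 2 is that of [17]. There the constraint set is given, whereas ours is learned.

**Based on moments.** Iterating the Poincaré inequality on recentered polynomials, as in Lemma 2, appears in [18, 19]. Related cumulant estimates appear in [6]. Enumerating small nets for tensor problems appears in [20].

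## 7 Conclusion, limitations and future work

Under limited denoising, one environment determines the invariant classifier up to $O(\log d)$ bits at any fixed accuracy. Counterfactual labels supply these bits at the optimal rate, and do so in polynomial time under a Poincaré inequality.

Several limitations remain. The guarantee is approximate and concerns shifts of bounded second moment. We do not claim optimal dependence on $\sigma$ or $B$. The exponent in Theorem 4(b) grows very quickly with $\Lambda$, and we report no experiments. Finally, the mixing is linear and the annotator must label synthetic inputs correctly. Removing either of these last two conditions would be a valuable next step.

## Appendix A. Proofs

### A.1 Preliminary

We use five standard facts.

- **(F1)** A $t$-separated set $T\subset\mathbb R^d$ has $\log|T|\le Ct^{-2}(\mathbb E\sup_T\theta\cdot G)^2$ [21].
- **(F2)** For $d_1\times d_2$ matrices $A_i$, we have $\mathbb E\|\sum G_iA_i\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max(\|\sum A_iA_i^\top\|,\|\sum A_i^\top A_i\|)$ [22].
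- **(F3)** For i.i.d. symmetric $d\times d$ matrices, $\mathbb E\operatorname{tr}e^{A_1+\dots+A_n}\le d\,\|\mathbb Ee^{A_1}\|^n$ [23].
- **(F4)** With probability $0.99$, a sample of size $Cd\eta^{-1}\log(2/\eta)$ meets every halfspace of probability at least $\eta$ [24].
- **(F5)** Poincaré constants are subadditive under independent sums. A centered $W$ with Euclidean Poincaré constant $\kappa$ satisfies $\|u\cdot W\|_{L^p}\le Cp\sqrt\kappa\,|u|$ for $p\ge1$ [25].

Let $P_\rho h(x)=\mathbb Eh(\rho x+\sqrt{1-\rho^2}\,G)$. This operator preserves Gaussian means and multiplies the Hermite component of degree $j$ by $\rho^j$.

Our assumptions are invariant under invertible linear changes of the input coordinates. Put $\mu_y=\mathbb EX_y$, $\mu=\mathbb EV$ and $D=\frac12(\mu_0\mu_0^\top+\mu_1\mu_1^\top)$. Then
$$\mathrm{Cov}(V)=\Sigma-D,\qquad0\preceq D\preceq\Sigma,\qquad\operatorname{rank}D\le2,\qquad\mu\mu^\top\preceq2D.\tag{1}$$

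**Lemma 1.** *Assumption 4 implies Assumption 3 with $\sigma^2=5\kappa$.*

*Proof.* Take $\Sigma=I$. Linear test functions give $\mathrm{Cov}(G_0)\preceq\kappa I$. Let $G_1,G_2$ be independent standard Gaussian vectors. By (F5), $W=V+\sqrt\kappa\,G_1$ has Poincaré constant at most $2\kappa$.

Put $U=W+2\sqrt\kappa\,G_2$. Fix a vector $u$, and define
$$f(U)=\mathbb E[u\cdot(V-\mu)\mid U],\qquad g(x)=\mathbb Ef(x+2\sqrt\kappa\,G_2).$$
Gaussian integration by parts and Bessel's inequality give $|\nabla g(x)|^2\le\mathbb Ef(x+2\sqrt\kappa\,G_2)^2/(4\kappa)$. Thus $\mathrm{Var}\,g(W)\le\frac12\mathbb Ef(U)^2$.

Also $\mathbb Ef(U)^2=\mathrm{Cov}(u\cdot V,g(W))$. Cauchy–Schwarz now gives $\mathbb Ef(U)^2\le\frac12\mathrm{Var}(u\cdot V)$. The law of total variance completes the proof. ∎

**Lemma 2.** *Let $W$ be centered with Euclidean Poincaré constant $\kappa$ and cumulant tensors $\mathsf C_j$. Put $b_j=(j-1)!\,\kappa^{j/2}$. For $j\ge3$,*
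$$\mathbb E\|\mathsf C_j(G)\|\le b_j\sqrt{2j\log d}.$$

*Proof.* By (F5), $\psi(z)=\log\mathbb Ee^{z\cdot W}$ is finite near $0$. Define symmetric tensors $H_l(x)$ by
$$e^{z\cdot x-\psi(z)}=\sum_{l\ge0}\langle H_l(x),z^{\otimes l}\rangle/l!.$$
For a symmetric tensor $A$ of order $l\ge1$, the polynomial $p_A=\langle A,H_l\rangle$ satisfies $\mathbb Ep_A(W)=0$ and $\partial_ip_A=l\,p_{A(e_i)}$. Induction using the Poincaré inequality gives
$$\|p_A(W)\|_{L^2}\le l!\,\kappa^{l/2}\|A\|_F.$$

The first two moments of $W$ under the weight $e^{z\cdot W-\psi(z)}$ are $\nabla\psi$ and $\nabla^2\psi+\nabla\psi\nabla\psi^\top$. Comparing coefficients, for a vector $u$ and a symmetric matrix $M$,
$$\langle\mathsf C_{l+1},u\otimes A\rangle=\mathbb E[(u\cdot W)p_A(W)],$$
$$\langle\mathsf C_{l+2},M\otimes A\rangle=\mathbb E[(W^\top MW)p_A(W)]-\sum_{i=1}^{l-1}\binom li\big\langle(\mathsf C_{i+1}\otimes\mathsf C_{l-i+1})M,A\big\rangle.$$
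In the sum, $\mathsf C_{i+1}$ is viewed as an operator from $\mathbb R^d$ to $(\mathbb R^d)^{\otimes i}$.

The first identity shows that this operator has norm at most $b_{i+1}$. In the second identity, $\mathrm{Var}(W^\top MW)\le4\kappa^2\|M\|_F^2$. Its right side is therefore at most
$$(2+l-1)\,l!\,\kappa^{(l+2)/2}\|M\|_F\|A\|_F=b_{l+2}\|M\|_F\|A\|_F$$
in absolute value. So $\mathsf C_j$ has operator norm at most $b_j$ both as a $d\times d^{j-1}$ matrix and as a $d^2\times d^{j-2}$ matrix. The squares of these two norms are the two quantities in (F2) for $A_i=\mathsf C_j(e_i)$. ∎

### A.2 Proof of Theorem 1

Take $\Sigma=I$. Let $F(x)=\sup_{\theta\in T\cup\{0\}}\theta\cdot x$ and $\omega=\mathbb EF(G)\ge\omega(T)$. The function $F$ is convex, positively homogeneous and $1$-Lipschitz.

**Step 1: a monotone map dominated by $V$.** Let $a(y)=\mathbb E[V\mid V+\sigma G=y]$. Differentiating Bayes' formula gives
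$$\nabla a(y)=\sigma^{-2}\,\mathrm{Cov}(V\mid V+\sigma G=y).$$
Define
$$b(v,g)=a(v+\sigma g)-\mu+\sigma^{-1}Dg.$$
By (1), $|\mu|\le\sqrt2$ and $\|D\|_F\le\sqrt2$. Jensen's inequality shows that $b=b(V,G)$ satisfies
$$\mathbb Eb=0,\qquad\mathbb EF(b)\le\mathbb EF(V)+3,\qquad\mathbb E(u\cdot b)^2\le4\quad(|u|=1).\tag{2}$$
The Jacobian $\nabla_gb$ is symmetric, positive semidefinite and integrable. By Assumption 3,
$$\mathbb E\nabla_gb\succeq\sigma^{-1}\big(\tfrac12(I-D)+D\big)\succeq I/(2\sigma).$$

For $0<\rho\le1/2$, put $J_\rho=P_\rho\nabla_gb=\rho^{-1}\nabla_gP_\rho b$, where $P_\rho$ acts on $g$. Then $J_\rho\succeq0$ and $\mathbb EJ_\rho\succeq I/(2\sigma)$. For a unit vector $u$, let $(u\cdot b)_j$ denote the Hermite components in $g$. Then
$$\mathbb E|J_\rho u|^2=\sum_{j\ge1}j\rho^{2j-2}\,\mathbb E(u\cdot b)_j^2\le4,$$
since $j\rho^{2j-2}\le1$. Hence $\mathbb EJ_\rho^2\preceq4I$.

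**Step 2: averaging.** Take $n=\lceil128\sigma^2\log(4d)\rceil$ independent copies $(V_i,G_i)$. Put $\bar J_\rho=n^{-1}\sum_iJ_\rho(V_i,G_i)$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\|\mathbb Ee^{-\lambda J_\rho}\|\le\exp(-\lambda/(2\sigma)+2\lambda^2)$ for $\lambda>0$. Apply (F3) and Markov's inequality with $\lambda=1/(16\sigma)$. For each $\rho$,
$$\mathbb P\big(\bar J_\rho\not\succeq I/(4\sigma)\big)\le d\,e^{-n/(128\sigma^2)}\le\tfrac14.\tag{3}$$

**Step 3: smoothing.** Let $F_1(x)=\mathbb EF(x+G')$, with $G'$ another standard Gaussian vector. This function is smooth and convex, and its gradient lies in the closed convex hull of $T\cup\{0\}$. Integration by parts gives
$$0\le\operatorname{tr}\nabla^2F_1(x)=\mathbb E[G'\cdot\nabla F(x+G')]\le\omega.\tag{4}$$
By the symmetry between $G$ and $G'$, and Euler's identity,
$$\mathbb E\operatorname{tr}\nabla^2F_1(G)=\tfrac12\mathbb E[(G+G')\cdot\nabla F(G+G')]=\omega/\sqrt2.\tag{5}$$

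**Step 4: comparison.** For $f$ in the Gaussian Sobolev space $W^{1,2}$ and $h\in L^2$, Hermite expansion gives
$$\mathrm{Cov}(f,P_{1/2}h)=\int_0^{1/2}\rho^{-1}\,\mathbb E[\nabla f\cdot\nabla P_\rho h]\,d\rho.$$
Put $\bar G=n^{-1/2}\sum_iG_i$ and $\bar b=n^{-1/2}\sum_ib(V_i,G_i)$. Conditionally on the $V_i$, apply this identity in $\mathbb R^{nd}$ to corresponding coordinates of $\nabla F_1(\bar G)$ and $\bar b$. Sum over the coordinates and average over the $V_i$. The product of the means vanishes because $\mathbb Eb=0$. We obtain
$$\mathbb E\big[\nabla F_1(\bar G)\cdot P_{1/2}\bar b\big]=\int_0^{1/2}\mathbb E\operatorname{tr}\big(\nabla^2F_1(\bar G)\,\bar J_\rho\big)\,d\rho.$$

The left side is at most $\mathbb EF(P_{1/2}\bar b)$. By Jensen's inequality, subadditivity and (2), this is at most $\sqrt n\,(\mathbb EF(V)+3)$.

On the right, both matrices are positive semidefinite. We may therefore discard the event in (3). By (4) and (5), the right side is at least
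$$\frac12\cdot\frac1{4\sigma}\Big(\frac1{\sqrt2}-\frac14\Big)\omega\ge\frac{\omega}{18\sigma}.$$
Thus $\omega\le18\sigma\sqrt n\,(\mathbb EF(V)+3)$, which is the first claim. For $T=T_B$, passing to a countable dense subset shows that $F(V)\le B$ almost surely. ∎

### A.3 Proof of Theorem 2

Let $\mathcal F$ be a $4/\sqrt\Lambda$-separated set of unit vectors, each labeling the training data correctly. Each $\theta\in\mathcal F$ defines a model generating the training law: take $Z_{inv}=\theta\cdot X$, and let $Z_{spu}$ be the orthogonal coordinates.

For distinct $\theta,\theta'\in\mathcal F$, put $x=2\gamma(\theta-\theta')/|\theta-\theta'|^2$. Then
$$\theta\cdot x=\gamma,\qquad\theta'\cdot x=-\gamma,\qquad|x|^2\le\gamma^2\Lambda/4.$$
In the model of $\theta$, consider the environment with mass $2\varepsilon$ at $x$ and the remaining mass at $\gamma\theta$. Its margin is $\gamma$, and its second moment is at most $(\tau^2/2+\gamma^2)I\preceq\tau^2I$. The same construction works for $\theta'$.

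Any predictor mislabels $x$ in one of these two models. It therefore meets the error bound for at most one member of $\mathcal F$. For each value of its random seed, a learner using $n$ labels has at most $2^n$ outputs. Hence $2^n\ge0.9|\mathcal F|$, and $n\ge\log_2|\mathcal F|-1$.

(a) Put $s=\lfloor\Lambda/80\rfloor\ge\Lambda/160$. Choose $s$ disjoint blocks of coordinates of $E$, each of size $b=\lfloor(d-1)/s\rfloor\ge4\sqrt d$. For a set $A$ containing one index from each block, let
$$\theta_A=\frac{(2\sqrt s,\ \mathbf 1_A/\sqrt s)}{\sqrt{4s+1}}.$$
This unit vector labels the data correctly, since $|\mathbf 1_A\cdot E|\le s$. Greedy selection gives at least $b^s/(2^sb^{s/2})\ge d^{s/4}$ sets that pairwise differ in at least $s/2$ blocks. Their vectors are at distance at least $1/\sqrt{5s}\ge4/\sqrt\Lambda$.

(b) Use $\theta_\eta=(2,\eta/\sqrt{d-1})/\sqrt5$ with $\eta\in\{\pm1\}^{d-1}$. The score is $(2\xi\pm1)/\sqrt5$, so all labels are correct. Greedy selection and Hoeffding's inequality give at least $e^{(d-1)/8}$ sign vectors at pairwise Hamming distance at least $(d-1)/4$. The corresponding unit vectors are at distance at least $1/\sqrt5\ge4/\sqrt\Lambda$. ∎

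### A.4 Proof of Theorem 3

Work in any coordinates with $\frac12I\preceq\Sigma\preceq\frac32I$, and put $\theta^*=w^*/|w^*|$. Test inputs satisfy $|\theta^*\cdot X^e|\ge\gamma/\sqrt2$. If $|\theta-\theta^*|\le\alpha=(3\Lambda)^{-1/2}$, Markov's inequality gives, for every $e\in\mathcal E_{ood}$,
$$R^e(\mathbf 1(\theta\cdot x))\le q+\mathbb P\big(|(\theta-\theta^*)\cdot X^e|\ge\gamma/\sqrt2\big)\le q+\frac{3\tau^2\alpha^2}{\gamma^2}=q+\varepsilon.\tag{6}$$

**Lemma 3.** *If $T$ contains a point within $c_0\alpha$ of $\theta^*$, then Algorithm 1 ends with $|u-\theta^*|\le\alpha$ with probability at least $0.99$. It uses $O(\omega^2/\alpha^2)$ labels.*

*Proof.* We show that a round starting with $|u-\theta^*|\le t$ ends with distance at most $t/2$, except with probability $t/400$.

Let $\theta,\theta'$ be unit vectors within $2t$ of $u$. They disagree on $QG$ with probability $\angle(Q\theta,Q\theta')/\pi$. For universal constants $c',C'>0$,
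$$c'\,\frac{|\theta-\theta'|}{t}\le\frac{\angle(Q\theta,Q\theta')}{\pi}\le C'\,\frac{|\theta-\theta'|}{t}.\tag{7}$$
This is immediate for $t\ge1/4$. For $t\le1/8$, write $\theta\propto u+p$ with $p\perp u$ and $|p|\le3t$. Then $Q\theta\propto u+p/t$. The map $p\mapsto(u+p)/|u+p|$ is bi-Lipschitz with universal constants on $\{p\perp u:|p|\le3\}$, which proves (7).

Take $c_0=c'/(8C')$. The net $\mathcal N$ contains a point within $2c_0t$ of $\theta^*$. By (7), that point errs with probability at most $c'/4$. Every net point farther than $t/2$ from $\theta^*$ errs with probability at least $c'/2$.

By (F1), $\log|\mathcal N|=O(\omega^2/t^2)$. Hoeffding's inequality and a union bound give the claim when the constant in Step 4 is large enough. The values of $t$ sum to at most $4$, and the label counts form a geometric series. ∎

To prove Theorem 3, whiten so that $\Sigma=I$. Then $\theta^*\in T_B$, and Theorem 1 allows $\omega=C\sigma^2(1+B)\sqrt{\log d}$. Apply Lemma 3 and (6). ∎

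### A.5 Proof of Theorem 4

In this proof, $C_1$ denotes quantities depending only on $\kappa,B,\Lambda$. Put $\alpha=(3\Lambda)^{-1/2}$ and $\beta=c_0\alpha/10$.

**Step 1: estimation.** By (F5) and Jensen's inequality, in exactly whitened coordinates each moment of a unit linear functional of $V$, $X_0$ or $X_1$ is bounded independently of $d$. Chebyshev's inequality shows that $C_1d^2$ samples give, with probability $0.99$, coordinates in which $\|\Sigma-I\|_F\le1/2$. Fix these coordinates.

The vector $V+G_0$ now has Euclidean Poincaré constant at most $2\kappa$. Assumption 2 and (1) give
$$\theta^*\cdot V\le2B,\qquad|\Gamma_1|\le2,\qquad\|\Gamma_2\|_F\le3,\qquad\mathbb EVV^\top\preceq3I.\tag{8}$$

Below we choose $k$ and $\delta\le1$ independently of $d$. Cumulant entries are fixed polynomials in moment entries. Hence $C_1d^{O(k)}$ fresh samples ensure $\|\hat\Gamma_j-\Gamma_j\|_F\le\delta$ for all $j\le k$, with probability $0.99$.

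For $j\ge3$, $\Gamma_j$ is also the $j$th cumulant tensor of $V-\mu+G_0$. Any tensor satisfies $\mathbb E\|A(G)\|\le\|A\|_F$. So Lemma 2 and (8) give
$$\mathbb E\|G\|_*\le C_1\sqrt{\log d}.\tag{9}$$

**Step 2: $\theta^*$ is within $\beta$ of $\mathcal K$.** Let $v$ be the projection of $\theta^*$ onto $\mathcal K$, and let $r=\theta^*-v$. The support function of $\mathcal K$ is $\|\cdot\|_*/\delta$, so $v\cdot r=\|r\|_*/\delta$. Expanding $|v+r|^2=1$ gives
$$|v|,|r|\le1,\qquad\|r\|_*\le\delta,\qquad s:=\sqrt{1-|v|^2}\ge|r|.$$

Let $\zeta$ be an independent standard normal variable. Put $U=\theta^*\cdot V$ and $U'=v\cdot V+s\zeta$. Their $j$th cumulants differ by $\langle\Gamma_j,\theta^{*\otimes j}-v^{\otimes j}\rangle$. By telescoping, for $j\le k$ this is at most $j\|\Gamma_j(r)\|\le2k\delta$ in absolute value. We show that this forces $s\le\beta$, because $U$ is bounded above.

Put $b=2B$. For some $A=C(\sqrt\kappa+B)\ge2$, we have $\|U'-b\|_{L^l}\le Al$ for all $l\ge1$. Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$, and set
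$$k=2n+1,\qquad L=16Ak,\qquad p(x)=(x-b)\,\mathrm{Ch}_n\big(1+2(x-b)/L\big)^2.$$
Since $U\le b$, we have $\mathbb Ep(U)\le0$. The expectation of $p$ is a fixed polynomial in the first $k$ cumulants, and these are bounded independently of $d$. Once $n$ is fixed, we can therefore choose $\delta$, independently of $d$, so that $\mathbb Ep(U')\le1$.

For $x\le b$, we have $|p(x)|\le|x-b|\,\big(1+(4|x-b|/L)^{2n}\big)$. Thus
$$\mathbb E[p(U');\,U'\le b]\ge-A-Ak\,4^{-2n}\ge-2A.$$
For $x\ge b$ we have $p(x)\ge0$. For $x\ge b+1$,
$$p(x)\ge\tfrac14\big(1+2/\sqrt L\big)^{2n}\ge\tfrac14e^{\sqrt{n/(12A)}}.$$
Consequently $\mathbb P(U'\ge b+1)\le12A\,e^{-\sqrt{n/(12A)}}$.

On the other hand, (8) gives $\mathbb P(v\cdot V\ge-3)\ge2/3$. If $s>\beta$, then
$$\mathbb P(U'\ge b+1)\ge\tfrac23\,\mathbb P\big(\zeta\ge(b+4)/\beta\big)\ge e^{-C(b+4)^2/\beta^2}.$$
These bounds contradict each other when $n$ is a large universal multiple of $A\big(\log A+(b+4)^2/\beta^2\big)^2$. Fix such an $n$. Then $k$ is polynomial in $(\kappa,1+B,\Lambda)$, and $|r|\le s\le\beta$.

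**Step 3: version (a).** Let $y^*$ be the true signs of the $g_i$, and put $z=\sqrt{\pi/2}\,J^{-1}\sum_iy_i^*g_i$. Then $\mathbb Ez=\theta^*$. Symmetrization gives
$$\mathbb E\|z-\theta^*\|_*\le\sqrt{2\pi/J}\ \mathbb E\|G\|_*,$$
because $y_i^*g_i$ multiplied by an independent sign is standard Gaussian. Convex projection is firmly nonexpansive, so
$$|\theta(y^*)-v|^2\le(z-\theta^*)\cdot(\theta(y^*)-v)\le2\|z-\theta^*\|_*/\delta.$$
By (9) and Markov's inequality, $J=\lceil C_1\log d\rceil$ gives $|\theta(y^*)-\theta^*|\le2\beta$ with probability $0.99$.

The projection of $z$ equals $z$ minus the minimizer of $\frac12|z-x|^2+\|x\|_*/\delta$. This strongly convex program has size $d^{O(k)}$, and we solve it to accuracy $\beta$. The total error is at most $3\beta\le\alpha$, so (6) proves (a).

**Step 4: version (b).** The enumeration includes $y^*$, although no label has been requested. Draw $CdJ4^J$ copies $V_i$. The convex set in Step 5 of Algorithm 2 contains $\theta^*$, so projecting onto it cannot increase the distance to $\theta^*$. We compute a feasible point within $\beta$ of each projection.

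Normalization at most doubles the distance to a unit vector. The resulting set $T$ therefore has at most $2^J$ elements, one of them within $8\beta\le c_0\alpha$ of $\theta^*$.

By (F4), with probability $0.99$ every $\theta\in T$ satisfies $\mathbb P(\theta\cdot V>4B+2)\le4^{-J}$. Cauchy–Schwarz and (8) then give
$$\mathbb E\max_{\theta\in T}(\theta\cdot V)_+\le4B+2+2^J\sqrt{3\cdot4^{-J}}\le4B+4.$$
Apply Lemma 1, and then Theorem 1 to $T/2$. Since $\Sigma\succeq I/2$,
$$\mathbb E\max_{\theta\in T}\theta\cdot G\le C\kappa(1+B)\sqrt{\log d}.$$
Lemma 3 and (6) now give success with the stated number of labels. The total failure probability is at most $0.05$. Since $2^J\le d^{C_1}$, all steps use polynomial time and samples. ∎

### A.6 Proof of Theorem 5

Take $\Sigma=I$. The rows of $\Phi$ are then orthonormal and belong to $T_{2B}$. Put $r=\tau\sqrt{2m/\varepsilon}$. Choose $\rho\in(0,1)$ so that
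$$(1-\rho)r\le\gamma/2,\qquad\mathbb P\big(\sqrt{1-\rho^2}\,|\Phi G|\ge\gamma/2\big)\le1/4.$$
The function $h^*=P_\rho f^*$ maps $\mathbb R^m$ to $[0,1]$ and is $L$-Lipschitz, with $L=(1-\rho^2)^{-1/2}$. At every point $z$ with margin $\gamma$ and $|z|\le r$, we have $|h^*(z)-f^*(z)|\le1/4$.

Draw independent standard Gaussian vectors $g_i,g_i'$, and ask for the labels of $\rho g_i+\sqrt{1-\rho^2}\,g_i'$. Given $g_i$, the answer has mean $H^*(g_i)$, where $H^*(x)=h^*(\Phi x)$.

Consider all functions $h(\Phi'x)$ in which $h:\mathbb R^m\to[0,1]$ is $L$-Lipschitz and the rows of $\Phi'$ lie in $T_{2B}$. For fixed $\eta>0$, this class has an $\eta$-net in Gaussian $L^2$ of log-size at most $C_2\log d$. To construct it, cover the rows using Theorem 1 and (F1), noting that
$$\|h(\Phi'G)-h(\Phi''G)\|_{L^2}\le L\|\Phi'-\Phi''\|_F.$$
Then cover the functions $h$ on a large ball using the Arzelà–Ascoli theorem. The radius is independent of $d$ because $\mathbb E|\Phi'G|^2=m$.

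By Hoeffding's inequality, least squares over this net, with $C_2\log d$ labels for a larger $C_2$, returns $\hat H$ such that $\|\hat H-H^*\|_{L^2}\le2\eta$ with probability $0.9$.

Both functions are $L\sqrt m$-Lipschitz. Both depend only on $\Pi x$, where $\Pi$ is the orthogonal projection onto the span of their rows, a subspace of dimension at most $2m$. A difference of at least $1/4$ at a point with $|\Pi x|\le r$ would force a difference of at least $1/8$ on a ball of radius $1/(16L\sqrt m)$ in that subspace. The Gaussian measure of this ball is bounded below in terms of $m,L,r$. Hence, for $\eta$ small enough and independent of $d$,
$$|\hat H(x)-H^*(x)|<1/4\quad\text{whenever }|\Pi x|\le r.$$

Since $|\Phi x|\le|\Pi x|$, thresholding $\hat H$ at $1/2$ reproduces $f^*(\Phi x)$ at every such test input. Finally, every test environment satisfies $\mathbb P(|\Pi X^e|>r)\le2m\tau^2/r^2=\varepsilon$. The risk is therefore at most $q+\varepsilon$. ∎
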